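# Asymptotically Optimal One- and Two-Sample Testing with Kernels for Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Chen, Chen and Yang proved that tests based on the maximum mean discrepancy (MMD) attain the best type-II error exponent for i.i.d. samples. We remove the independence assumption, using one quadratic-time kernel statistic that does not know the memory of the data. For any stationary ergodic null on a Polish space, the one-sample test attains the relative entropy rate against every Feller Markov alternative of every order. For two Feller Markov sources, the two-sample test has exponent at least $\min\{D^*,\,c\lambda_P+(1-c)\lambda_Q\}$. Here $c$ is the limiting share of the first sample, $D^*$ is a Rényi-type rate, and $\lambda_P,\lambda_Q$ are the costs per step of staying away from compact sets. For irreducible pairs no valid test exceeds $D^*$, so the test is optimal whenever the first term is the smaller one. The second term is infinite for i.i.d. data, and we show that it cannot be improved in general. Optimality extends to hidden Markov and stationary Gaussian sources with infinite memory.

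## I. Introduction

A one-sample test decides whether a sequence $y^m$ was produced by a given source. A two-sample test decides whether $x^n$ and $y^m$ were produced by the same unknown source. With the type-I error held below $\alpha$, tests can be ranked by the exponential decay rate of the type-II error. On a finite alphabet, Hoeffding [2] found one test with the best rate against all i.i.d. alternatives. Partition-based and smoothed versions for continuous data appear in [3], [4].

Zhu, Chen, Chen and Yang [1] obtained this universal optimality with the MMD [5]. For i.i.d. samples on a locally compact Polish space, their one-sample test has exponent $D(P\|Q)$. When $n/(n+m)\to c\in(0,1)$, their two-sample test has exponent
$$\inf_R\ cD(R\|P)+(1-c)D(R\|Q), \tag{1}$$
and no level $\alpha$ test does better. Recent work adds a strong converse [6] and second-order terms [7] on finite alphabets. Ramdas [8] gives a sequential two-sample test with optimal evidence growth on standard Borel spaces. These optimality results concern i.i.d. observations.

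Time series and Markov chain Monte Carlo output are dependent, and [1] leaves this case open. Optimal exponents for finite-alphabet Markov sources go back to Natarajan [9] and Gutman [10]; see [11] for a recent sequential result. Kernel procedures for dependent data on general spaces have guarantees on level, consistency or detection delay [12]–[14]. We know of no optimal-exponent result for them.

The argument of [1] does not carry over, for three reasons. Markov chains need not satisfy an analogue of Sanov's theorem [15]. Two different chains can look alike by both leaving every compact set. Finally, a converse needs a least favorable null that mixes well enough for a level constraint to apply to it.

### A. Contributions

Theorem 1 gives an optimal one-sample test for any stationary ergodic null. It requires neither stationarity nor ergodicity of the Markov alternative.

Theorems 2 and 3 are the main results. They give the two-sample exponent and its converse for Markov sources of unknown order. For i.i.d. sources all their hypotheses hold, apart from the trivial case of singular laws, and the exponent is (1). The test also keeps the finite-sample level guarantee of [1] for i.i.d. data.

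Theorem 4 shows that the escape term is a real obstruction. Even among uniformly ergodic Feller chains on $\mathbb R$, no test is optimal for every pair, and our bound is the exact minimax value. Theorem 5 passes to sources with infinite memory.

Several tools are borrowed. The entropy functional and the exponential supermartingales are those of Donsker and Varadhan [16]. For finitely additive measures in large deviation bounds see [17], and for drift rates as a measure of non-compactness see [18]. The converse uses small sets and regeneration as in [19], [20]. Weighted sums over window lengths are used in [21] and in string kernels [22].

### B. Paper Organization

Section II states the problems. Section III gives a substitute for Sanov's theorem, and Section IV defines the statistic. Sections V and VI treat one- and two-sample testing. Section VII covers infinite memory, and Section VIII concludes. Logarithms are natural, and $0\cdot\infty=0$.

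## II. Problem Statement

### A. Sources

Let $\mathcal X$ be a Polish space. A *source* is a law $P$ on $\mathcal X^{\mathbb N}$, and $P_n$ is the law of $x^n=(x_1,\dots,x_n)$. Given $r\ge1$, define states and edges by
$$w_i=x_i^{i+r-1}\in\mathcal S:=\mathcal X^r,\qquad z_i=x_i^{i+r}\in\mathcal E:=\mathcal X^{r+1}.$$
We identify an edge with the pair $(w,w')$ of its first and last $r$ symbols.

The source is *Markov of order $r$* if $(w_i)$ is a time-homogeneous Markov chain, with any initial law. It then has every larger order too. We write $\mathsf P$ for its transition kernel and $\mathsf Pf(w)=\int f(w,w')\,\mathsf P(w,dw')$.

**Definition 1.** A Markov source is *regular* if it has one of two properties.

- *Feller:* $w\mapsto\mathsf P(w,\cdot)$ is weakly continuous.
- *Dominated:* the conditional laws of the next symbol have uniformly integrable densities with respect to one probability measure.

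**Definition 2.** A source is *exponentially tight* if for every $M$ there is a compact $C\subset\mathcal X$ with
$$\limsup_n\frac1n\log\mathbf E\exp\big(M\,\#\{i\le n:x_i\notin C\}\big)\le1 .$$
Its *escape rate* is then $\lambda_P=\infty$. For other Markov sources, $\lambda_P$ is the supremum of the $\lambda>0$ for which
$$\mathsf PV\le e^{-\lambda}V+b,\qquad \mathbf EV(w_1)<\infty \tag{2}$$
holds with some $b\in[0,\infty)$ and some continuous $V:\mathcal S\to[0,\infty)$ with compact sublevel sets. If there is no such $\lambda$, then $\lambda_P=0$.

Every source on a compact space is exponentially tight. So is every dominated source, since $C$ can be chosen so that the next symbol misses it with conditional probability at most $e^{-M}$. An i.i.d. source is both Feller and dominated.

For a finite measure $\mu$ on $\mathcal E$, let $\mu^-$ and $\mu^+$ be the marginals of $w$ and $w'$. Call $\mu$ *balanced* if $\mu^-=\mu^+$. Balanced probability measures are exactly the edge laws of stationary Markov sources of order $r$. Put
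$$I_P(\mu)=D(\mu\,\|\,\mu^-\otimes\mathsf P),$$
where $D(\mu\|\nu)=\int\log\frac{d\mu}{d\nu}\,d\mu$ if $\mu\ll\nu$, and $D(\mu\|\nu)=\infty$ otherwise. The functional $I_P$ is nonnegative, convex and positively homogeneous.

### B. One-Sample Testing

The null $P$ is a known stationary ergodic source. A test with acceptance region $\Omega_0(m)$ has errors $\alpha_m=1-P_m(\Omega_0(m))$ and $\beta_m=Q_m(\Omega_0(m))$. For $Q$ Markov of order $r$, the benchmark is the relative entropy rate
$$\bar D(P\|Q)=\sup_{j\ge r}I_Q(P_{j+1}),$$
where $Q$ is regarded as having order $j$ in the $j$th term.

### C. Two-Sample Testing

The sequences $x^n\sim P$ and $y^m\sim Q$ are independent of each other. Under $H_0$ both come from one unknown source $R$. We put $N=n+m$ and take limits along a fixed sequence of sample sizes with $n/N\to c\in(0,1)$. The error probabilities are $\alpha_{n,m}$ and $\beta_{n,m}$.

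A stationary Markov source has a *spectral gap* if, for some $\Gamma<\infty$ and all square-integrable $f$,
$$\operatorname{Var}f(w_1)\le\Gamma\,\mathbf E\big(f(w_2)-f(w_1)\big)^2 .$$
Such a source is ergodic. A test is *valid* if $\limsup\alpha_{n,m}\le\alpha$ under every Markov source with a spectral gap, where $\alpha\in(0,1)$ is fixed.

For Markov sources $P,Q$ of order $r$, define
$$J=cI_P+(1-c)I_Q,\qquad D^*=\inf\{J(\mu):\mu\text{ a balanced probability measure}\}. \tag{3}$$
For i.i.d. sources, convexity reduces (3) to (1).

Both converses use the usual change of measure. Suppose $\frac1N\log\frac{dA_N}{dB_N}\to a<\infty$ in $A_N$-probability and $\liminf A_N(\Omega_N)>0$. Restricting $\Omega_N$ to the set where $dA_N/dB_N\le e^{N(a+\epsilon)}$ gives
$$\limsup-\tfrac1N\log B_N(\Omega_N)\le a. \tag{4}$$

## III. A Substitute for Sanov's Theorem

Let $\mathcal B$ be the Banach space of bounded Borel functions on $\mathcal E$. For $f\in\mathcal B$ and $\ell\in\mathcal B^*$, set
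$$\Lambda_P(f)=\limsup_n\frac1n\log\mathbf E_P\exp\sum_{i=1}^{n-r}f(z_i),\qquad \Lambda_P^*(\ell)=\sup_{f\in\mathcal B}\{\ell(f)-\Lambda_P(f)\}\ge0 .$$
The functional $\Lambda_P$ is convex and monotone, and $\Lambda_P(f+t)=\Lambda_P(f)+t$ for constants $t$. In particular it is continuous.

Suppose $\Lambda_P^*(\ell)<\infty$. Scaling $f$ shows that $\ell$ is a *mean*, that is, $\ell$ is positive and $\ell(1)=1$. It also shows that
$$\ell\big(h(w')-h(w)\big)=0\quad\text{for every bounded Borel }h, \tag{5}$$
because the corresponding sums telescope. Directly from the definition,
$$\Lambda_P(M1_A)\le1\ \Longrightarrow\ \ell(1_A)\le(\Lambda_P^*(\ell)+1)/M. \tag{6}$$

**Lemma 1.** Let $H$ be a continuous convex function on a Banach space, and let $W$ be a linear subspace with $\inf_WH=-E>-\infty$. Then some continuous linear functional $\ell$ vanishes on $W$ and satisfies $\ell-H\le E$.

*Proof.* Separate the open convex set $\{(f,t):t>H(f)\}$ from $W\times\{-E\}$ by the Hahn–Banach theorem. The hyperplane is not vertical because $H$ is finite everywhere. ∎

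A mean need not be a measure, since part of its mass may lie at infinity. The next lemma gives the cost of both parts.

**Lemma 2.** Let $P$ be a regular Markov source of order $r$, and let $\Lambda_P^*(\ell)<\infty$.

a) If $P$ is exponentially tight, then $\ell$ agrees on $C_b(\mathcal E)$ with a probability measure.

b) If $\ell$ agrees on $C_b(\mathcal E)$ with a probability measure $\mu$, then $\mu$ is balanced and $\Lambda_P^*(\ell)\ge I_P(\mu)$.

c) Let $\mathcal X$ be locally compact and $P$ Feller. Let $\mu$ be the measure representing $\ell$ on $C_c(\mathcal E)$, and let $s=\mu(\mathcal E)$. Then $\mu$ is balanced and
$$\Lambda_P^*(\ell)\ge I_P(\mu)+(1-s)\lambda_P .$$

*Proof.* See Appendix A. ∎

## IV. Maximum Mean Discrepancy for Sequences

### A. The Statistic

Throughout, $k$ is a bounded continuous characteristic kernel on $\mathcal X$, scaled so that $|k|\le1$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\bar k=(1+k)/2$. It contains the constants.

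We call $k$ *universal* if there is a totally bounded metric inducing the topology of $\mathcal X$ for which every uniformly continuous function is a uniform limit of elements of $\mathcal H$. Gaussian and Laplace kernels on $\mathbb R^d$ are universal, with the chordal metric. Every Polish space has a universal kernel. Indeed, take a totally bounded metric and a sequence $(h_i)$ dense in the unit ball of the uniformly continuous functions, and put $k=\sum_{i\ge1}2^{-i}h_i\otimes h_i$.

Write $\phi_j(u)=\bar k(u_1,\cdot)\otimes\dots\otimes\bar k(u_j,\cdot)$. For a sample $x^n$ and a stationary source $R$, define elements of $\bigoplus_{j\ge1}\mathcal H^{\otimes j}$ by
$$\hat\Phi(x^n)=\Big(\frac{2^{-j/2}}n\sum_{i=1}^{n-j+1}\phi_j(x_i^{i+j-1})\Big)_{j\ge1},\qquad \Phi(R)=\big(2^{-j/2}\,\mathbf E_R\,\phi_j(x^j)\big)_{j\ge1}.$$
The two-sample statistic is $\|\hat\Phi(x^n)-\hat\Phi(y^m)\|$. Its first component is, up to a constant factor, the statistic of [1].

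It can be computed with $O(N^2)$ operations and kernel evaluations. We have $\langle\hat\Phi(x^n),\hat\Phi(y^m)\rangle=\frac1{nm}\sum_{i,l}\kappa_{il}$, where
$$\kappa_{il}=\tfrac12\bar k(x_i,y_l)(1+\kappa_{i+1,l+1}),$$
and $\kappa_{il}=0$ if $i>n$ or $l>m$.

### B. Preliminary Results

Let $\mathcal F=\mathcal H^{\otimes(r+1)}\subset C_b(\mathcal E)$. If $k$ is universal, the Stone–Weierstrass theorem shows that the uniform closure of $\mathcal F$ contains all uniformly continuous functions on $\mathcal E$. These include $C_c(\mathcal E)$.

**Lemma 3.** Let a mean $\ell$ agree on $\mathcal F$ with a probability measure $\mu$. Suppose that $k$ is universal, or that $\ell$ agrees on $C_b(\mathcal E)$ with some probability measure. Then $\ell=\mu$ on $C_b(\mathcal E)$.

*Proof.* In the first case $\ell=\mu$ on bounded Lipschitz functions. Each $f\in C_b(\mathcal E)$ is an increasing pointwise limit of these, so $\ell(f)\ge\mu(f)$. Apply the same to $-f$.

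In the second case we use a standard argument, cf. [23]. A finite signed measure on $\mathcal X$ that annihilates $\mathcal H$ has total mass zero, so it vanishes because $k$ is characteristic. If a finite signed measure on $\mathcal E$ annihilates all products of functions in $\mathcal H$, we may therefore replace the factors by indicators, one at a time. So that measure vanishes too. ∎

We do not need the MMD to metrize weak convergence, which can fail for characteristic kernels [24].

For a stationary source $R$, put $\sigma_n^2=\mathbf E_R\|\hat\Phi(x^n)-\Phi(R)\|^2$. Let $\vartheta(t)$ be its $\beta$-mixing coefficient. This is the supremum over $i$ of the total variation distance between the law of $(x^i,x_{i+t}^\infty)$ and the product of its marginals.

**Lemma 4.**

a) $\sigma_n^2\le\big(6+2\sum_{t\le n}\vartheta(t)\big)/n$.

b) $\sigma_n^2=O(1/n)$ if $R$ is Markov with a spectral gap.

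c) $\sigma_n^2=O(1/n)$ if $R$ is a real Gaussian source with a continuous positive spectral density.

*Proof.* See Appendix B. ∎

## V. Asymptotically Optimal One-Sample Tests

The test accepts when $\|\hat\Phi(y^m)-\Phi(P)\|\le\delta_m$. Take $\delta_m$ to be the smallest $(1-\alpha)$-quantile of this statistic under $P$. Then $\alpha_m\le\alpha$ for all $m$. The ergodic theorem, applied to each component of $\hat\Phi$, gives $\delta_m\to0$.

**Theorem 1.** Let $P$ be stationary ergodic and $Q$ a regular Markov source of any order $r$. Assume that $k$ is universal or that $Q$ is exponentially tight. Then, for any thresholds $\delta_m\to0$,
$$\liminf-\tfrac1m\log\beta_m\ge\bar D(P\|Q).$$
If $P_r\ll Q_r$, then every test with $\limsup\alpha_m<1$ has $\limsup-\frac1m\log\beta_m\le\bar D(P\|Q)$.

*Proof.* Fix $j\ge r$ and apply Section III with order $j$. For $f\in\mathcal F$, acceptance implies
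$$\frac1m\sum_if(z_i)\ge P_{j+1}(f)-2^{(j+1)/2}\|f\|_{\mathcal F}\,\delta_m .$$
By Markov's inequality, the exponent is at least
$$E:=-\inf_{f\in\mathcal F}\{\Lambda_Q(f)-P_{j+1}(f)\}.$$
If $E<\infty$, Lemma 1 yields $\ell$ with $\ell=P_{j+1}$ on $\mathcal F$ and $\Lambda_Q^*(\ell)\le E$. By Lemmas 2a) and 3, $\ell=P_{j+1}$ on $C_b(\mathcal E)$. Lemma 2b) then gives $E\ge I_Q(P_{j+1})$. Take the supremum over $j$.

For the converse we may assume $\bar D(P\|Q)<\infty$, so that $P_m\ll Q_m$ for all $m$. Barron's theorem [25] states that, for a stationary ergodic $P$ with densities relative to a time-homogeneous finite-order Markov measure $Q$, the quantity $\frac1m\log(dP_m/dQ_m)$ converges $P$-a.s. to $\bar D(P\|Q)$. Now use (4). ∎

## VI. Asymptotically Optimal Two-Sample Tests

### A. Achievable Exponent

The test accepts when
$$\|\hat\Phi(x^n)-\hat\Phi(y^m)\|\le\gamma_n+\gamma_m,\qquad \gamma_n=\sqrt{\frac6{\alpha\log(en)}}. \tag{7}$$

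**Theorem 2.**

a) Under every i.i.d. null, test (7) has $\alpha_{n,m}\le\alpha$ for all $n,m$. Moreover $\alpha_{n,m}\to0$ under every stationary null that has $\vartheta(t)=o(1/\log t)$ or is covered by Lemma 4b) or 4c). In particular, the test is valid.

b) Let $P,Q$ be regular Markov sources of any order. Assume that $k$ is universal or that both sources are exponentially tight. Then
$$\liminf-\frac1N\log\beta_{n,m}\ \ge\ \min\{D^*,\ c\lambda_P+(1-c)\lambda_Q\}. \tag{8}$$
This remains true for any vanishing threshold.

*Proof.* a) Markov's inequality gives $\alpha_{n,m}\le(\sigma_n+\sigma_m)^2/(\gamma_n+\gamma_m)^2$. Apply Lemma 4 and $\log(en)\le n$.

b) Fix $f\in\mathcal F$, and write $z_i^x,z_i^y$ for the edges of the two samples. On the acceptance region,
$$\Big|\frac1n\sum_i f(z_i^x)-\frac1m\sum_i f(z_i^y)\Big|\le2^{(r+1)/2}\|f\|_{\mathcal F}(\gamma_n+\gamma_m)\to0 .$$
Since the samples are independent of each other,
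$$\beta_{n,m}\le e^{o(N)}\ \mathbf E_P\,e^{\frac Nn\sum f(z_i^x)}\ \mathbf E_Q\,e^{-\frac Nm\sum f(z_i^y)} .$$
Hence the exponent is at least $E:=-\inf_{f\in\mathcal F}H(f,-f)$, where
$$H(f,g)=c\Lambda_P(f/c)+(1-c)\Lambda_Q\big(g/(1-c)\big).$$
Assume $E<\infty$. Lemma 1 on $\mathcal B\times\mathcal B$ gives $\ell_1,\ell_2$ that agree on $\mathcal F$ and satisfy
$$c\Lambda_P^*(\ell_1)+(1-c)\Lambda_Q^*(\ell_2)\le E. \tag{9}$$

Suppose first that one source, say $P$, is exponentially tight. By Lemma 2a), $\ell_1$ agrees on $C_b(\mathcal E)$ with a probability measure $\mu$. By Lemma 3 so does $\ell_2$; if $k$ is not universal, we first apply Lemma 2a) to $Q$. Lemma 2b) and (9) give $E\ge J(\mu)\ge D^*$.

Suppose now that neither source is exponentially tight. Then both are Feller and $k$ is universal. If $\lambda_P=\lambda_Q=0$, there is nothing to prove. Otherwise a function $V$ as in (2) exists, which forces $\mathcal X$ to be locally compact. By universality, $\ell_1=\ell_2$ on $C_c(\mathcal E)$, so they define the same measure $\mu$, of mass $s\le1$. Lemma 2c), (9) and homogeneity give
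$$E\ge J(\mu)+(1-s)\big(c\lambda_P+(1-c)\lambda_Q\big)\ge sD^*+(1-s)\big(c\lambda_P+(1-c)\lambda_Q\big).$$
This implies (8). ∎

### B. Exact and Optimal Exponent

Let $\mathsf K=\mathsf P^c\mathsf Q^{1-c}$ be the geometric mean of the transition kernels, formed from their densities with respect to $\mathsf P+\mathsf Q$. It is substochastic, and $J(\mu)=D(\mu\|\mu^-\otimes\mathsf K)$.

**Definition 3.** The pair $(P,Q)$ is *irreducible* if some probability measure $\psi$ on $\mathcal S$ satisfies:

1. $\psi\mathsf K\ll\psi$, and $\sum_{t\ge1}\mathsf K^t(w,A)>0$ for all $w$ whenever $\psi(A)>0$;
2. the infimum in (3) is unchanged when restricted to $\mu^-\ll\psi$;
3. $\psi\ll P_r$ and $\psi\ll Q_r$.

For stationary sources, item 3 follows from item 1. Items 1 and 2 hold for irreducible matrices $\mathsf K$ on a countable state space. They also hold if $\mathsf K^r(w,\cdot)$ is equivalent to $\psi$ for all $w$, because $J(\mu)<\infty$ then forces $\mu^-\ll\mu^-\mathsf K^r\ll\psi$. This covers non-singular i.i.d. pairs, and pairs with positive transition densities relative to a common $\sigma$-finite measure.

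Under item 1, the minorization theorem [19, Theorem 2.1] provides a *small pair* $(C,\nu)$. This is a set $C$ with $\psi(C)>0$ and a probability measure $\nu$ such that, for some $t\ge1$ and $\delta>0$,
$$\mathsf K^t(w,\cdot)\ge\delta\nu\quad\text{for all }w\in C .$$

**Lemma 5.** For an irreducible pair and any small pair $(C,\nu)$,
$$D^*=\liminf_{L\to\infty}-\frac1L\log\nu\mathsf K^L(C). \tag{10}$$
Moreover, $D^*$ is the infimum of $J(\mu)$ over the edge laws of order-$r$ sources with a spectral gap and $\mu^-\ll\psi$.

*Proof.* See Appendix C. ∎

On a finite alphabet, $e^{-D^*}$ is thus the Perron root of $\mathsf K$, which also determines the Rényi divergence rate [26].

**Theorem 3.** For an irreducible pair of Markov sources, every valid test satisfies
$$\limsup-\frac1N\log\beta_{n,m}\le D^* .$$

*Proof.* By Lemma 5, take a source $R$ with a spectral gap whose edge law $\mu$ has $J(\mu)\le D^*+\epsilon$ and $\mu^-\ll\psi$. Then $R_n\ll P_n$, and
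$$\log\frac{dR_n}{dP_n}=\log\frac{d\mu^-}{dP_r}(w_1)+\sum_{i=1}^{n-r}\log\frac{d\mu}{d(\mu^-\otimes\mathsf P)}(z_i).$$
By the ergodic theorem this is $nI_P(\mu)+o(n)$, $R$-a.s. The same holds for $Q$. A valid test accepts with probability at least $1-\alpha-o(1)$ under $R_n\otimes R_m$. So (4) bounds its exponent by $J(\mu)$. Let $\epsilon\to0$. ∎

**Corollary 1.** Assume the hypotheses of Theorem 2b), and let the pair be irreducible or have $D^*=\infty$. If $D^*\le c\lambda_P+(1-c)\lambda_Q$, then test (7) has
$$\lim-\frac1N\log\beta_{n,m}=D^*,$$
and no valid test has a larger exponent. The inequality is automatic if either source is exponentially tight.

**Example 1 (heavy tails).** Let $P$ and $Q$ be stationary autoregressions $x_{i+1}=ax_i+\xi_i$ with coefficients $a,a'$ of modulus in $(0,1)$. Let the noise be Student with $d>2$ degrees of freedom. Neither source is exponentially tight, since one large jump keeps the chain far away for $n$ steps at a cost linear in $n$. Taking $V=|x|^p$ with $p\uparrow d$ gives $\lambda_P\ge d\log(1/|a|)$, and similarly for $Q$. Also $D^*\le(1-c)I_Q(P_2)=O((a-a')^2)$. So with a Gaussian kernel, test (7) is optimal whenever $a'$ is close enough to $a$.

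**Example 2 (Metropolis chains).** Suppose $r=1$, $\mathcal X=\mathbb R^d$, and
$$\mathsf K(x,dy)=q(x,y)\,dy+q_0(x)\,\delta_x(dy),$$
with $q>0$ and $q_0$ continuous. Items 1 and 2 of Definition 3 hold with $\psi$ equivalent to Lebesgue measure.

To check item 2, let $\mu$ be balanced with $J(\mu)<\infty$, and let the Lebesgue-null set $Z$ carry the singular part of $\mu^-$. No mass flows from $Z^c$ into $Z$, so by balance none flows out. The part of $\mu$ on $Z\times Z$ therefore lies on the diagonal, and it costs at least $\inf(-\log q_0)$ per unit mass. By continuity, diagonal measures with absolutely continuous marginals approach this cost.

**Remark 1.** The regime $n/m\to\infty$ of [1] is also covered. Let $P$ be i.i.d. and let $Q$ be as in Theorem 1. By the bounded differences inequality there are $\epsilon_m\to0$ such that $\|\hat\Phi(x^n)-\Phi(P)\|\le\epsilon_m$ outside an event of probability $e^{-\omega(m)}$. Theorem 1 with $\delta_m=\gamma_n+\gamma_m+\epsilon_m$ shows that (7) has exponent at least $\bar D(P\|Q)$ per symbol of $y^m$.

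### C. The Escape Term Cannot Be Improved

Let $\mathcal X=\mathbb R$ and $D_0,\lambda_1,\lambda_2\in(0,\infty)$. Let $\mathcal C$ be the class of irreducible pairs of stationary, uniformly ergodic, first-order Feller sources with $D^*\ge D_0$, $\lambda_P\ge\lambda_1$ and $\lambda_Q\ge\lambda_2$.

**Theorem 4.** Suppose a test has $\limsup\alpha_{n,m}\le\alpha$ under every i.i.d. null. Then at some pair in $\mathcal C$,
$$\liminf-\frac1N\log\beta_{n,m}\le\min\{D_0,\ c\lambda_1+(1-c)\lambda_2\}.$$

By (8), test (7) with a universal kernel attains this value throughout $\mathcal C$, for all $D_0,\lambda_1,\lambda_2$ at once.

*Proof.* For the bound $D_0$, take i.i.d. $\mathcal N(0,1)$ and $\mathcal N(a,1)$ with $c(1-c)a^2/2=D_0$, and apply (4) with the null $\mathcal N((1-c)a,1)$.

For the other bound, consider the i.i.d. uniform null on $[2j,2j+1]$ for each $j\ge1$. It is eventually accepted with positive probability. So there are sample sizes $(n_j,m_j)$ with $N_j\ge j^2+2$, and an accepted pair $(u^{(j)},v^{(j)})$ whose coordinates are distinct points of that interval.

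Let $X$ consist of $0$ and all coordinates of the $u^{(j)}$. Let $Y$ consist of $1$ and all coordinates of the $v^{(j)}$. The set $X\cup Y$ is locally finite, with gaps at most $3$.

Choose a probability measure $W$ with support $X\cup Y$. It gives mass $2^{-j-1}$ to $[2j,2j+1]$, including $2^{-j-3}$ at each of $u_1^{(j)}$ and $v_1^{(j)}$. For a small $\eta>0$, put
$$\theta_i=e^{-\lambda_i},\qquad W_0=(1-\eta)\delta_0+\eta W,\qquad W_1=(1-\eta)\delta_1+\eta W .$$
Define
$$\mathsf P(u_i^{(j)},\cdot)=\theta_1\delta_{u_{i+1}^{(j)}}+(1-\theta_1)W_0\qquad(i<n_j),$$
and $\mathsf P(x,\cdot)=W_0$ at the other points of $X\cup Y$. Extend $\mathsf P$ by linear interpolation between consecutive points, and as a constant on $(-\infty,0]$. Define $\mathsf Q$ in the same way from $v^{(j)}$, $\theta_2$ and $W_1$.

The kernel $\mathsf P$ is Feller and satisfies $\mathsf P(x,\cdot)\ge(1-\theta_1)W_0$. So it is uniformly ergodic, and its stationary law is at least $(1-\theta_1)\eta W$. With $V(x)=|x|$ we have $\mathsf PV\le\theta_1(V+4)+W_0(V)$. Hence the stationary law has a finite first moment, and $\lambda_P\ge\lambda_1$. The same holds for $\mathsf Q$. The pair is irreducible with $\psi=W$.

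For all $x$ we have $\mathsf P(x,Y)\le\eta$ and $\mathsf Q(x,X)\le\eta$. Hölder's inequality gives $\mathsf K(x,\mathbb R)\le\eta^c+\eta^{1-c}$. Therefore $D^*\ge-\log(\eta^c+\eta^{1-c})\ge D_0$ for small $\eta$.

Finally, the two sources produce the accepted pair $(u^{(j)},v^{(j)})$ with probability at least
$$(1-\theta_1)(1-\theta_2)\,\eta^2\,4^{-j-3}\,\theta_1^{n_j}\theta_2^{m_j}.$$
Since $j=o(N_j)$, the claim follows. ∎

**Remark 2.** The loss comes from not knowing the pair. For the pair just built, reject when the frequencies of $X$ in the two samples differ by more than $1/2$. This test is valid, and its type-II error is at most $2^n\eta^{n/4}+2^m\eta^{m/4}$. Its exponent tends to infinity as $\eta\to0$.

## VII. Application to Sources with Infinite Memory

Let $D_s$ be the Rényi divergence of order $s>1$. Write $P^{(j)}\to P$ if, for every $s>1$,
$$\lim_{j\to\infty}\limsup_{n\to\infty}\frac1n\max\{D_s(P_n\|P_n^{(j)}),\,D_s(P_n^{(j)}\|P_n)\}=0 .$$

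**Theorem 5.** Let $P^{(j)}\to P$ and $Q^{(j)}\to Q$, where each pair $(P^{(j)},Q^{(j)})$ satisfies the hypotheses of Corollary 1 with exponent $D_j^*$. Then $D_j^*$ converges in $[0,\infty]$. At $(P,Q)$, test (7) has exponent $\lim D_j^*$, and no valid test has a larger one.

*Proof.* Hölder's inequality gives $A(\Omega)\le\big(e^{D_s(A\|B)}B(\Omega)\big)^{1-1/s}$ for any two laws $A,B$. For a given test, let $\underline E,\overline E$ be its lower and upper exponents at $(P,Q)$, and let $\underline E_j,\overline E_j$ be those at the $j$th pair. For fixed $s$ there are $\epsilon_j\to0$ with
$$\underline E\ge(1-1/s)(\underline E_j-\epsilon_j),\qquad \overline E_j\ge(1-1/s)(\overline E-\epsilon_j).$$
Let $j\to\infty$ and then $s\to\infty$. Test (7) has $\underline E\ge\limsup D_j^*$. Every valid test, including (7), has $\overline E\le\liminf D_j^*$. ∎

In the next two corollaries $k$ may be any bounded continuous characteristic kernel. Theorem 2a) controls the type-I error under both families.

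**Corollary 2.** Let $P,Q$ be stationary hidden Markov sources with finitely many hidden states, positive transition matrices and arbitrary emission laws on $\mathcal X$. Then test (7) attains the optimal exponent, which is
$$\liminf_n-\frac1n\log\int(dP_n)^c(dQ_n)^{1-c}.$$

*Proof.* Let $P^{(j)}$ be the stationary order-$j$ source with edge law $P_{j+1}$. Given any past, the next symbol follows a mixture of the emission laws with weights bounded below. So $P^{(j)}$ is dominated.

Each update of these weights multiplies by a nonnegative diagonal matrix and then by the transition matrix. By Birkhoff's theorem it contracts Hilbert's projective metric by a fixed factor $\theta<1$. Hence $|\log(dP_n/dP_n^{(j)})|=O(n\theta^j)$, and $P^{(j)}\to P$. Define $Q^{(j)}$ in the same way.

If the average emission laws of $P$ and $Q$ are mutually singular, then $\mathsf K=0$ and all the exponents are infinite. Otherwise $\mathsf K^j(w,\cdot)$ and $(dP_j)^c(dQ_j)^{1-c}$ lie between constant multiples of one probability measure $\psi$, uniformly in $w$. The approximating pair is then irreducible, and (10) with $(C,\nu)=(\mathcal S,\psi)$ gives the stated formula for it. The likelihood ratio bound carries the formula to the limit. ∎

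**Corollary 3.** Let $P,Q$ be centered stationary real Gaussian sources with continuous positive spectral densities $f,g$. Then test (7) attains the optimal exponent, which is
$$\frac1{4\pi}\int_{-\pi}^{\pi}\log\Big[f^cg^{1-c}\Big(\frac cf+\frac{1-c}g\Big)\Big]d\omega. \tag{11}$$

*Proof.* Normalize spectral densities so that unit white noise has density $1$. First let $1/f$ and $1/g$ be trigonometric polynomials of degree at most $r$. The sources are then autoregressions, which are Feller with positive transition densities. They are exponentially tight because $\mathbf E\exp(\delta\sum_{i\le n}x_i^2)\le(1-2\delta\max f)^{-n/2}$ for small $\delta$.

Write $1/f=|\sum_{l=0}^ra_le^{il\omega}|^2$, where the polynomial has no zeros in the closed unit disc and $a_0>0$. The transition density at the edge $(x_0,\dots,x_r)$ is
$$(2\pi)^{-1/2}a_0\exp\Big(-\tfrac12\big(\textstyle\sum_la_lx_{r-l}\big)^2\Big),\qquad\text{with }\log a_0=-\frac1{4\pi}\int\log f .$$
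Define $b_l$ from $1/g$ and $d_l$ from $c/f+(1-c)/g$ in the same way, and let $\mathsf R$ be the transition kernel given by the $d_l$.

The matrix $c\,aa^\top+(1-c)\,bb^\top-dd^\top$ sums to zero along each diagonal. So its quadratic form equals $u(w')-u(w)$ for a quadratic function $u$. Thus
$$\mathsf K^L(w,dw')=\rho^L\,e^{(u(w)-u(w'))/2}\,\mathsf R^L(w,dw'),\qquad \rho=a_0^cb_0^{1-c}/d_0 .$$
Take $C$ to be a ball and $\nu$ uniform on it. Since $\nu\mathsf R^L(C)$ has a positive limit, (10) gives $D^*=-\log\rho$, which is (11).

In general, approximate $1/f$ and $1/g$ uniformly by their Fejér means. If two spectral densities are within a factor $e^{\pm\eta}$ of each other, so are their covariance matrices. Simultaneous diagonalization shows that, for fixed $s$, the Rényi divergences per symbol tend to zero with $\eta$. Theorem 5 applies. ∎

## VIII. Conclusion and Discussion

The optimality found in [1] does not depend on independence. One kernel statistic attains the best exponents for broad classes of Markov, hidden Markov and Gaussian sources without knowing their memory. For two Markov sources on a non-compact space there is one further limit, the cost of both chains escaping to infinity, and (8) describes it exactly in the minimax sense.

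When $D^*>c\lambda_P+(1-c)\lambda_Q$, we have not determined the exponent of (7) at each individual pair. Under dependent nulls, the two-sample level guarantee is asymptotic, unless a mixing bound is known and inserted into the threshold through Lemma 4. The Stein-discrepancy tests of [1] are not treated here.

## Appendix A: Proof of Lemma 2

For a probability measure $\mu$ on $\mathcal E$, the Donsker–Varadhan formula and Jensen's inequality give
$$I_P(\mu)=\sup_{f\in C_b}\{\mu(f)-\log\mu^-(\mathsf Pe^f)\}\le\sup_{f\in C_b}\mu\big(f-\log\mathsf Pe^f(w)\big).$$
By homogeneity, every finite measure $\mu$ therefore satisfies
$$I_P(\mu)\le\sup\{\mu(a):a\in\mathcal B,\ \mathsf Pe^a\le1\}. \tag{12}$$
If $P$ is Feller, then $\mathsf Pe^f$ is continuous, so continuous $a$ suffice in (12). Note also that $\mathsf Pe^a\le1$ implies $\Lambda_P(a)\le0$.

**a)** Each symbol lies in at most $r+1$ edges. So for every $M$ there is a compact subset of $\mathcal E$ whose complement $A$ has $\Lambda_P(M1_A)\le1$. By (6) and Dini's theorem, $\ell(f_j)\to0$ whenever $f_j\in C_b(\mathcal E)$ decrease pointwise to zero. The Daniell–Stone theorem gives the measure.

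**b)** Balance follows from (5). In the Feller case, the inequality follows from (12) with continuous $a$.

In the dominated case it suffices to show that $\ell$ is countably additive, because then $\ell=\mu$ on all of $\mathcal B$. Let $\nu$ be the dominating measure. Let $\eta(T)$ be the largest conditional probability that the density of the next symbol exceeds $T$. By uniform integrability, $\eta(T)\to0$. For $i>r$,
$$\mathbf P(z_i\in A\mid x^{i-1})\le T^{r+1}\nu^{\otimes(r+1)}(A)+(r+1)\eta(T).$$
If $A_j\downarrow\varnothing$, this probability is at most $e^{-(r+1)M}$ for $A=A_j$ and large $j$. Split the edges into residue classes modulo $r+1$. Successive conditioning within each class and Hölder's inequality across classes give $\Lambda_P(M1_{A_j})\le\log2$. By (6), $\ell(1_{A_j})\to0$.

**c)** If $P$ is exponentially tight, use a) and b). Assume that it is not.

*Step 1: no mass jumps to infinity.* Let $C\subset\mathcal S$ be compact. By the Feller property and Prokhorov's theorem, there is a compact $C'\subset\mathcal E$ that the next edge misses with probability at most $e^{-M}$ from any $w\in C$. The set $A=\{w\in C,\ z\notin C'\}$ has $\mathsf Pe^{M1_A}\le2$, so (6) applies to it.

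Let $f\in C_b(\mathcal E)$ vanish for $w\notin C$. If $\chi\in C_c(\mathcal E)$ takes values in $[0,1]$ and equals one on $C'$, then $|\ell(f)-\mu(f\chi)|\le\|f\|_\infty\,\ell(1_A)$. Letting $\chi\uparrow1$ and then $M\to\infty$ gives
$$\ell(f)=\mu(f). \tag{13}$$

*Step 2: balance.* For nonnegative $h\in C_c(\mathcal S)$, equations (13) and (5) and the positivity of $\ell$ give
$$\mu^-(h)=\ell(h(w))=\ell(h(w'))\ge\mu^+(h).$$
The two marginals have the same mass, so they are equal.

*Step 3: cost.* Take $a\in C_b(\mathcal E)$ with $\mathsf Pe^a\le1$, and $h\in C_c(\mathcal S)$ with values in $[0,1]$. Jensen's inequality gives $\mathsf Pe^{h(w)a}\le1$, so $\Lambda_P^*(\ell)\ge\mu(h(w)a)$ by (13). Letting $h\uparrow1$ and using (12) settles the case $\lambda_P=0$.

Otherwise let $(V,\lambda,b)$ satisfy (2), and fix $\lambda'\in(0,\lambda)$ and $\epsilon>0$. Choose $\delta>0$, and then $v$, such that
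$$1+\delta e^{\|a\|_\infty}\Big(\max_{\operatorname{supp}h}V+b\Big)\le e^\epsilon,\qquad e^{\lambda'}(1+\delta b)\le(1-e^{\lambda'-\lambda})\,\delta v .$$
Choose $g\in C_c(\mathcal S)$ with values in $[0,1]$ and $g=1$ on $\operatorname{supp}h\cup\{V\le v\}$. Set
$$U=1+\delta V,\qquad f=h(w)a+\lambda'(1-g(w)).$$
We claim that $\int e^{f(w,w')}U(w')\,\mathsf P(w,dw')\le e^\epsilon U(w)$ for all $w$. There are three cases.

- On $\operatorname{supp}h$, the integral is at most $1+\delta e^{\|a\|_\infty}\mathsf PV\le e^\epsilon$.
- Off $\operatorname{supp}h$ with $V\le v$, we have $f=0$, and the integral is at most $U+\delta b\le e^\epsilon U$.
- Off $\operatorname{supp}h$ with $V>v$, we have $f\le\lambda'$, and the integral is at most $e^{\lambda'}(1+\delta b)+e^{\lambda'-\lambda}\delta V\le U$.

Iterating the claim, and using $U\ge1$ and $\mathbf EU(w_1)<\infty$, gives $\Lambda_P(f)\le\epsilon$. By (13),
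$$\Lambda_P^*(\ell)\ge\ell(f)-\epsilon\ge\mu(h(w)a)+\lambda'(1-s)-\epsilon .$$
Let $\epsilon\to0$, $h\uparrow1$ and $\lambda'\uparrow\lambda$. Then take the supremum over $a$ and $\lambda$. ∎

## Appendix B: Proof of Lemma 4

The squared bias of $\hat\Phi(x^n)$ is at most $\sum_j2^{-j}(j-1)^2/n^2=3/n^2$. It remains to bound the variance.

**a)** Inner products of the $\phi_j$ lie in $[0,1]$. A window of length $j$ overlaps at most $2j-1$ windows, and each contributes covariance at most one. A window at lag $l\ge j$ contributes at most $\vartheta(l-j+1)$. Now use $\sum_j2^{-j}(2j-1)=3$.

For b) and c), let $F$ be a centered coordinate of $\phi_j$ in an orthonormal basis, and put $F_i=F(x_i^{i+j-1})$. It suffices to show $\operatorname{Var}\sum_iF_i\le C_Rjn\|F\|_2^2$, and then to sum over coordinates and over $j$.

**b)** Let $f(w)=\mathbf E[F_i\mid w_i=w]$. The variables $F_i-f(w_i)$ are orthogonal at lags $j$ or more, so their sum has squared norm at most $2jn\|F\|_2^2$.

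On centered functions, the spectral gap gives $\langle u,(I-\mathsf R)u\rangle\ge\|u\|_2^2/(2\Gamma)$. By the Lax–Milgram theorem, $f=u-\mathsf Ru$ with $\|u\|_2\le2\Gamma\|F\|_2$. Then $\sum_if(w_i)$ is a sum of martingale differences $u(w_{i+1})-\mathsf Ru(w_i)$ plus two boundary terms. Its norm is at most $(\sqrt n+2)\|u\|_2$.

**c)** Let $f$ be the spectral density and $\delta=\min f$. Write $x=\zeta+\sqrt\delta\,\xi$, where $\xi$ is unit white noise independent of the Gaussian process $\zeta$. Given $\zeta$, the $F_i$ are independent at lags $j$ or more. So the expected conditional variance of their sum is at most $2jn\|F\|_2^2$.

For $\bar F_i=\mathbf E[F_i\mid\zeta]$, Gaussian integration by parts and Bessel's inequality give $|\nabla\bar F_i|^2\le\operatorname{Var}(F_i\mid\zeta)/\delta$. Each coordinate of $\zeta$ enters at most $j$ of the $\bar F_i$. The Gaussian Poincaré inequality then yields $\operatorname{Var}\sum_i\bar F_i\le(\max f/\delta)\,jn\|F\|_2^2$. ∎

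## Appendix C: Proof of Lemma 5

Put $G_L=\nu\mathsf K^L(C)$. Note that $\nu\ll\psi$, since $\psi\mathsf K^t\ge\delta\psi(C)\nu$.

### A. From an edge law to paths

Let $\mu$ be a balanced probability measure with $\pi:=\mu^-\ll\psi$ and $J(\mu)<\infty$. Fix $\eta\in(0,1/2)$. By irreducibility, $\pi\ll\sum_{l\ge1}\nu\mathsf K^l$, and $C$ is reachable from every state. So there are an integer $T$ and a set $A$ with $\pi(A)\ge1-\eta$ such that
$$\sum_{l=1}^T\nu\mathsf K^l\ge\frac1T\,\pi|_A,\qquad \sum_{l=1}^T\mathsf K^l(w,C)\ge\frac1T\quad(w\in A).$$
Consequently,
$$\sum_{l,l'=1}^TG_{l+L+l'}\ge T^{-2}\int_A\pi(dw)\,\mathsf K^L(w,A). \tag{14}$$

Run the stationary chain with edge law $\mu$ for $L$ steps. Let $Z$ be the density of its path law with respect to $\pi\otimes\mathsf K^{\otimes L}$. Then $\mathbf E\log Z=LJ(\mu)$ and $\mathbf E Z^{-1}\le1$, so $\mathbf E\max(\log Z,0)\le LJ(\mu)+1$.

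The event $B$ that both endpoints lie in $A$ has probability at least $1-2\eta$. By Jensen's inequality conditional on $B$, the integral in (14) is at least
$$\mathbf E[Z^{-1}1_B]\ge(1-2\eta)\exp\Big(-\frac{LJ(\mu)+1}{1-2\eta}\Big).$$
Let $L\to\infty$ and then $\eta\to0$. By item 2 of Definition 3,
$$\liminf_L-\tfrac1L\log G_L\le D^*. \tag{15}$$

### B. From paths to a source with a spectral gap

Fix $L\ge1$ with $G_L>0$. Put $M=t+L$ and $\nu'=(\nu\mathsf K^L)|_C/G_L$. For $w\in C$, let $\varphi(w,\cdot)\le1/\delta$ be a jointly measurable density of $\nu$ with respect to $\mathsf K^t(w,\cdot)$. Define
$$\Pi(dw_0\cdots dw_M)=\frac{\varphi(w_0,w_t)\,1_C(w_M)}{G_L}\ \nu'(dw_0)\prod_{i=0}^{M-1}\mathsf K(w_i,dw_{i+1}).$$
This is a probability measure under which $w_0$ and $w_M$ are independent, each with law $\nu'$.

Let $\mu_i$ be the law of $(w_i,w_{i+1})$, and put $\mu=\frac1M\sum_{i=0}^{M-1}\mu_i$. Then $\mu$ is balanced and $\mu^-\ll\psi$. Convexity and the chain rule give
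$$MJ(\mu)\le\sum_{i}J(\mu_i)\le D(\Pi\,\|\,\nu'\otimes\mathsf K^{\otimes M})\le\log\frac1{\delta G_L}. \tag{16}$$
The chain rule applies to the substochastic kernel $\mathsf K$ after adding a cemetery state.

For $f\in L^2(\mu^-)$, put $\Delta=\int(f(w')-f(w))^2\,d\mu$. By the Cauchy–Schwarz inequality,
$$\mathbf E_\Pi\big(f(w_i)-f(w_0)\big)^2\le M^2\Delta\qquad(i\le M).$$
For $i=M$, independence turns this into $2\operatorname{Var}_{\nu'}f\le M^2\Delta$. Hence $\mathbf E_\Pi(f(w_i)-\nu'(f))^2\le3M^2\Delta$ for every $i$. Averaging over $i<M$ gives $\operatorname{Var}_{\mu^-}f\le3M^2\Delta$. So the stationary Markov source with edge law $\mu$ has a spectral gap.

Since $D^*\le J(\mu)$, inequalities (15) and (16) prove both assertions of the lemma. ∎
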